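# The shape of a mask: interpolation peaks and the price of cutout in augmented regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking is among the most common forms of data augmentation (DA), and practical masks erase whole regions. On uncorrelated data, however, all masks with the same erasure probability have the same expected augmentation covariance, so analyses built on that matrix cannot tell them apart. We ask what the shape of a mask does to linear regression, and we find two effects.

First, on-the-fly masking can have interpolation peaks, and a matroid attached to the mask locates them. For every sample size $n$ and dimension $p$, and under an explicit nondegeneracy condition, we determine exactly which moments of the test error are finite. For example, independent patch masking has infinite expected error if and only if some patch has $n-1$, $n$ or $n+1$ coordinates.

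Second, on isotropic data, erasing a macroscopic region inflates the variance by a factor with a universal limit as $p/n$ grows. This limit is $2$ for intervals and axis-parallel boxes and $1+1/d$ for balls in dimension $d$. Averaged over scales, these are the extreme values among all shapes of bounded perimeter. A factor of $2$ exactly cancels the leading-order benefit of the training data.

## 1 Introduction

Cutout [5] erases a window of an image, and patch masking [9] erases cells of a grid. Lin, Kaushik, Dyer and Muthukumar [17] study such augmentations in linear models. They write augmented empirical risk minimization (aERM) as least squares with a data-dependent quadratic penalty, and they replace that penalty by its expectation. In this way they show that a narrow cutout generalizes like independent masking of pixels, up to constants. They also observe that $k$ pre-computed copies per sample move the double descent peak to about $n=p/k$, whereas the on-the-fly augmentations in their experiments show no peak.

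For uncorrelated features, the expected penalty records how often each coordinate is erased. It does not record which coordinates are erased together. Lin et al. justify the replacement for regions of up to roughly $\sqrt{n/\log p}$ coordinates, while a typical cutout covers a fixed fraction of the input. This raises our question: **what does the shape of a mask do to generalization once the expected penalty no longer describes it?**

The answer depends on the second-moment matrix $K$ of the mask. The ranks of its principal submatrices decide where the learning curve has peaks. For symmetric masks its eigenvalues decide the risk between the peaks, and the decay of these eigenvalues reflects the boundary of the erased region.

### 1.1 Main contributions

- In Section 4.1 we give the exact moment threshold of the test error (Theorem 1). It is read off from the gap between the two best values of a combinatorial score. The result is non-asymptotic, allows any positive definite data covariance, and covers on-the-fly and pre-computed masks.
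- In Section 4.2 we compute the bias and variance for masks with a transitive symmetry (Theorem 2). The formula needs neither a ridge penalty nor concentration of the augmentation covariance, and $p$ may be superpolynomial in $n$.
- In Section 4.3 we use this formula to find the variance inflation caused by macroscopic shapes, with matching upper and lower bounds over all shapes of bounded perimeter (Theorem 3).
- In Section 5 we treat patch masking, cutout and pre-computed masks. Among other things, we prove the $n=p/k$ rule observed in [17] for random masking.

### 1.2 Notation

We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ for the operator norm, $\odot$ for the entrywise product, $A^\dagger$ for the pseudoinverse and $\mathbf 1$ for the all-ones vector. The $j$th column of $X$ is $X_{:j}$. The constants $c,C>0$ are universal in Theorem 2 and in the results used to prove it. Elsewhere they may depend on the objects held fixed.

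## 2 Related Work

### 2.1 Data augmentation

**Analyses through the expected penalty:** Our model is that of [17]. Morisset, Durmus and Hardy [19] obtain sharp deterministic equivalents for ridge regression with general augmentations when $p=O(n)$. They assume that the per-sample augmentation covariance has bounded variance in Frobenius norm. For unbiased, label-preserving augmentations in a well-specified model, their formula again involves only the mean of that covariance. The shape effects studied here lie outside both frameworks.

**Augmentation and double descent:** The effect of finitely many augmented copies on double descent is studied in [6, 10]. Lawrence et al. [14] note that group averaging moves the peak to the dimension of the invariant features.

The closest work to Theorem 1 is by Huang, Ye, Laha and Austern [11]. They treat Gaussian designs that can be rotated to have independent entries, including some augmented designs. In the proportional limit with a vanishing ridge, they locate peaks through maximum matchings and the Dulmage–Mendelsohn decomposition. We need no reduction to independent entries. Our rule replaces matchings by arbitrary arrangements of subspaces, and it gives the exact moment threshold at finite $n$ and $p$ with no ridge.

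### 2.2 Interpolation and structured random matrices

**Peaks of least squares:** Without augmentation, the expected Gaussian risk is infinite exactly when $|n-p|\le1$ [2], and its proportional limit is given in [8]. Chen et al. [4] produce prescribed peaks by designing the feature distribution. Our peaks come from the mask alone.

**Tools:** Generic ranks of the kind we use are classical consequences of Rado's theorem and matroid union [18, 20, 21, 22]. The associated decomposition is the principal partition [7]. Our addition is the tail exponent of the pseudoinverse and its effect on the risk. Theorem 2 rests on the intrinsic freeness theorems of Bandeira, Boedihardjo and van Handel [1] and on a Fock space factorization in the spirit of Lehner [15]. The counting argument for boxes is of the type used for tensor products in [12].

## 3 Problem Setup

### 3.1 Empirical risk minimization with masks

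The rows $x_i$ of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The labels are $y=X\theta^*+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$.

A *mask* is a square-integrable random vector $b\ge0$ with $\mathbb Eb=\mathbf 1$, acting by $x\mapsto b\odot x$. Put $K=\mathbb E\,bb^\top$. If each coordinate is erased with probability $\beta\in(0,1)$, then $b_j\in\{0,(1-\beta)^{-1}\}$ has variance $\psi=\beta/(1-\beta)$. We speak of *pixel masking* when these erasures are independent.

The aERM estimator is the minimizer of smallest norm of $\sum_i\mathbb E_b(\langle b\odot x_i,\theta\rangle-y_i)^2$, namely
$$\hat\theta=(K\odot X^\top X)^\dagger X^\top y .$$
We study
$$\mathrm{MSE}=\|\hat\theta-\theta^*\|_\Sigma^2,\qquad \mathrm{Bias}=\|\mathbb E_\varepsilon\hat\theta-\theta^*\|_\Sigma^2,\qquad \mathrm{Var}=\mathbb E_\varepsilon\|\hat\theta-\mathbb E_\varepsilon\hat\theta\|_\Sigma^2,$$
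where $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. The augmentation covariance of [17] is $(K-\mathbf 1\mathbf 1^\top)\odot X^\top X/n$. For diagonal $\Sigma$ its mean is $\psi\Sigma$, whatever the shape of the mask.

### 3.2 The augmented design

To include pre-computed augmentation, we allow sample $i$ to have its own mask law $b^{(i)}\ge0$, not necessarily of mean $\mathbf 1$. With $k$ stored copies, this law is uniform on $k$ vectors.

Regard $v_{ij}=b^{(i)}_j$ as a vector in the $L^2$ space of the $i$th law, and take the orthogonal sum of these spaces over $i$. For $S\subseteq[p]$ let
$$H_S=\operatorname{span}\{v_{ij}:i\le n,\ j\in S\},\qquad \rho(S)=\dim H_S,$$
and let $P_S$ be the orthogonal projection onto $H_S$. We assume that $H_{\{j\}}\neq0$ for every $j$, which is automatic on the fly.

Let $u_i$ be the projection of the constant function $1$ onto $\operatorname{span}\{v_{ij}:j\le p\}$. Define
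$$a_j=\sum_iX_{ij}v_{ij},\qquad A=[a_1,\dots,a_p],\qquad Uy=\sum_iy_iu_i .$$
The aERM objective equals $|A\theta-Uy|^2$ up to a constant, so $\hat\theta=A^\dagger Uy$. Finally put $q(S)=\|P_SU\|_F^2$, which measures how well the mask entries in $S$ can reproduce a constant label. For on-the-fly masking,
$$\rho(S)=n\operatorname{rank}K_{SS},\qquad q(S)=n\,\mathbf 1^\top K_{SS}^\dagger\mathbf 1 .$$

**Definition 1 (Excess and margin).** A set $S$ is a *flat* if $H_{\{j\}}\not\subseteq H_S$ for every $j\notin S$. The *excess* of $S$ is $e(S)=|S|-\rho(S)$. Let $F$ be the smallest maximizer of $e$. The *margin* is the nonnegative integer
$$m=e(F)-\max\{e(S):S\text{ a flat},\ S\ne F\}.$$
A flat that attains this maximum is a *runner-up*.

The excess counts the parameters in $S$ minus the equations that involve them. It is supermodular, so its maximizers are closed under union and intersection, and $F$ is well defined. Passing from a set to the smallest flat containing it preserves $\rho$. Hence every maximizer is a flat.

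## 4 Main Results

### 4.1 The location of the peaks

**Theorem 1 (Exact moment threshold).** *Fix $n$, $p$, $\Sigma$, $\theta^*$ and the mask laws.*

*(a) $\mathbb E\,\mathrm{MSE}^{\alpha/2}<\infty$ for all $0<\alpha<m+1$.*

*(b) If some runner-up $S$ has $q(S)\neq q(F)$, then $\mathbb E\,\mathrm{MSE}^{(m+1)/2}=\infty$.*

*In particular, under the condition in (b), the expected test error is infinite if and only if $m\le1$.*

The proof is in Appendix B. Without augmentation the only flats are $\emptyset$ and $[p]$, so $m=|n-p|$ and we recover the classical rule.

**When does the condition in (b) hold?** It holds whenever $F=\emptyset$, since $q(S)>0$ for nonempty $S$. This is the case in which the aERM minimizer is almost surely unique. In that regime, for every on-the-fly mask,
$$\mathbb E\,\mathrm{MSE}<\infty\iff n\operatorname{rank}K_{SS}\ge|S|+2\quad\text{for all nonempty }S .$$

The condition cannot be dropped altogether. Take $n+2$ coordinates that are never erased, together with a patch of $n$ coordinates that is sometimes erased. Then $m=0$, but $\hat\theta$ is the minimum-norm interpolator on the first block and has finite risk.

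**Which sample sizes can be peaks?** For on-the-fly masks, consider the convex piecewise linear function
$$x\mapsto\max_S\big(|S|-x\operatorname{rank}K_{SS}\big).$$
Its breakpoints are the critical values of the principal partition of the matroid represented by $K$. Every runner-up is comparable with $F$ under inclusion (Appendix B), so it has a different rank, and the two corresponding lines cross within distance $m$ of $n$. Hence the expected error can be infinite only within distance $1$ of a breakpoint.

### 4.2 The risk between the peaks

For the rest of Section 4, masking is on the fly and $\Sigma=I$. We call a mask *homogeneous* if $K$ is invariant under a transitive group of permutations of the coordinates. Then $\mathbf 1$ is an eigenvector of $K$, with eigenvalue $\mu_0\ge p$. Let $\mu_0,\dots,\mu_{p-1}$ be all the eigenvalues, $r=\operatorname{rank}K$ and $\gamma=p/n$.

**Definition 2 (Survival and inflation factors).** If $nr>p$, let $h_a=\mu_a/(\mu_a+\kappa)$, where $\kappa>0$ solves $\sum_ah_a=\gamma$. If $nr<p$, let $\kappa=0$ and $h_a=1\{\mu_a>0\}$. Put
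$$s=\frac n{\mu_0+\kappa},\qquad \tau=\Big(1-\frac1\gamma\sum_ah_a^2\Big)^{-1},$$
$$\mathsf B=|\theta^*|^2\big[1-2s+\tau s^2(\gamma+1-2h_0)\big],\qquad \mathsf V=\sigma^2\tau s^2\gamma. \tag{1}$$

**Theorem 2 (Risk of homogeneous masks).** *Suppose the mask is homogeneous, $nr\ne p$ and $n\ge C\tau^8\log^3(2np)$. With probability at least $1-1/n$,*
$$|\mathrm{Bias}-\mathsf B|\le\Delta\,|\theta^*|^2,\qquad|\mathrm{Var}-\mathsf V|\le\Delta\,\sigma^2s,\qquad \Delta=C\tau^{16}\sqrt{\frac{\log n}n}.$$

The proof is in Appendix C. We have not optimized the powers of $\tau$. By Cauchy–Schwarz,
$$\tau\ge\frac{\max(nr,p)}{|nr-p|},$$
with equality when $nr<p$. The formula therefore has a pole at $n=p/\operatorname{rank}K$. Near the pole, $\gamma+1-2h_0\ge\gamma-1\approx r-1$. So the bias peaks along with the variance unless $r=1$, as it is for ordinary least squares.

### 4.3 The price of a macroscopic shape

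Let the coordinates be the $p=N^d$ points of a regular grid on the torus $\mathbb T^d$. A *shape* is a possibly random set $\Omega_0\subset\mathbb T^d$ of fixed volume $\beta\in(0,1)$ whose perimeter is bounded by a constant. We erase a uniformly random translate $\Omega$ of $\Omega_0$, so that $b(x)=1\{x\notin\Omega\}/(1-\beta)$.

Define the power spectrum $c_\omega=\mathbb E|\hat b(\omega)|^2$ for $\omega\in\mathbb Z^d$, and set
$$\Gamma(t)=\sum_\omega\frac{c_\omega}{c_\omega+t},\qquad \tau(\gamma)=-\frac{\Gamma(t)}{t\,\Gamma'(t)}\quad\text{where }\Gamma(t)=\gamma. \tag{2}$$

**Theorem 3 (Universal variance inflation).** *Fix a shape, $\sigma$ and $|\theta^*|$. As $n\to\infty$ with $p/n\to\gamma\in(0,\infty)$, the bias and variance converge in probability to (1) with*
$$h_0=\frac1{1+t},\qquad s=\frac{h_0}\gamma,\qquad\tau=\tau(\gamma).$$
*As $\gamma\to\infty$, the following hold.*

*(a) For every shape,*
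$$1+\frac1d-o(1)\ \le\ \frac1{\log\gamma}\int_1^\gamma\tau(g)\,\frac{dg}g\ \le\ 2+o(1).$$

*(b) $\tau(\gamma)\to2$ for every shape when $d=1$, and for a fixed axis-parallel box with sides less than $1$ in every dimension.*

*(c) $\tau(\gamma)\to1+1/d$ for a fixed ball of radius less than $1/2$.*

The proof is in Appendix D.

For comparison, pixel masking has $K=\mathbf 1\mathbf 1^\top+\psi I$. Theorem 2 then gives the same limit formula with $\Gamma(t)=1/(1+t)+\psi/t$, and $\tau(\gamma)\to1$. Since $c_0=1$ and $\sum_{\omega\ne0}c_\omega=\psi$, treating a shape as a pixel mask amounts to replacing $c_\omega/(c_\omega+t)$ by $c_\omega/t$ for $\omega\neq0$.

In all these cases $t\to0$ as $\gamma\to\infty$. Thus $s\sim1/\gamma$ regardless of shape, while $\mathsf V\sim\tau(\gamma)\sigma^2/\gamma$. If $\tau(\gamma)\to\tau_\infty$, the improvement over the zero predictor satisfies
$$\gamma\big(|\theta^*|^2-\mathsf B-\mathsf V\big)\ \longrightarrow\ (2-\tau_\infty)\,|\theta^*|^2-\tau_\infty\,\sigma^2. \tag{3}$$

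*Table 1: Masks with the same expected augmentation covariance, at large $p/n$.*

| Erased set | $\tau_\infty$ | The limit (3) is positive when |
|---|---|---|
| Independent pixels | $1$ | $\lvert\theta^*\rvert^2/\sigma^2>1$ |
| Disc in an image | $3/2$ | $\lvert\theta^*\rvert^2/\sigma^2>3$ |
| Interval, or axis-parallel square | $2$ | never |

## 5 Case Studies: Patches, Cutout and Pre-computed Masks

The corollaries in this section hold for every $\Sigma\succ0$. They are proved in Appendix E.

### 5.1 Patch masking

**Corollary 1 (Peaks at the patch sizes).** *Partition the coordinates into patches, and erase each patch independently with probability $\beta$. Then $\mathbb E\,\mathrm{MSE}=\infty$ if and only if some patch has $n-1$, $n$ or $n+1$ coordinates.*

Pixel masking therefore has finite risk for all $p$ once $n\ge3$, in agreement with the experiments of [17]. Patches of $16\times16\times3$ coordinates produce a peak at $n=768$, whatever the image size and the masking rate.

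### 5.2 Cutout

**Corollary 2 (Sliding and aligned cutout).** *Erase $k<p$ consecutive coordinates of the cycle $\mathbb Z_p$.*

*(a) If the starting point is uniform, then $\mathbb E\,\mathrm{MSE}<\infty$ for all $n\ge3$.*

*(b) If $k$ divides $p$ and the starting point is a uniform multiple of $k$, then $\mathbb E\,\mathrm{MSE}=\infty$ if and only if $|n-k|\le1$.*

The sliding window avoids the peak, but it still pays the factor $2$ of Theorem 3. When it covers half the circle, $c_\omega=4/(\pi\omega)^2$ for odd $\omega$ and $c_\omega=0$ for even $\omega\neq0$. The whole isotropic learning curve is then given by (1) and (2) with
$$\Gamma(t)=\frac1{1+t}+\frac{\tanh(1/\sqrt t)}{\sqrt t}.$$

### 5.3 Pre-computed masks

**Corollary 3 (The peak at $p/k$).** *Fix $k$ and $\beta$. Train on $k$ stored copies of each sample, made with independent pixel masks. Let $n\to\infty$ with $p\asymp n$. With probability tending to one over the masks, $\mathbb E[\mathrm{MSE}\mid\text{masks}]=\infty$ if and only if $|nk-p|\le1$.*

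## 6 What the shape of a mask changes

**1) Peaks depend on rank.** Pre-computed and on-the-fly masks obey the same rule. Fresh draws remove a peak only if they supply enough independent equations for every set of coordinates. A patch that is always erased as a unit receives one equation per sample, however often the mask is redrawn.

**2) Variance depends on the boundary.** The limits in Theorem 3 do not depend on the erased volume. They are set by the decay of the power spectrum. A curved boundary spreads this power over all directions, while an axis-parallel box concentrates it near the coordinate axes.

## 7 Conclusions and Future Work

Masks with the same expected augmentation covariance can have different peaks, and their variances can differ by universal constants.

Theorems 2 and 3 assume isotropic data. They measure the cost of a large mask, but not the benefit it may bring when neighbouring pixels are redundant. The constants in Theorem 3 are limits, and for boxes with $d\ge2$ the logarithmic factor in Appendix D suggests that they are approached slowly. Natural next steps are to extend the risk formula to correlated pixels and to find the moment threshold when the condition in Theorem 1(b) fails.

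# Appendix

## A General Auxiliary Lemmas

### A.1 Gaussian columns in subspaces

Let $E_1,\dots,E_N$ be subspaces that span a Euclidean space $E$ of dimension $D$. In this subsection write $\rho(S)=\dim\sum_{j\in S}E_j$.

We use **Rado's theorem** [21, 22]: the largest set $B\subseteq[N]$ that admits linearly independent vectors $e_j\in E_j$, $j\in B$, has size $\min_S\big(N-|S|+\rho(S)\big)$.

**Lemma 1 (Smallest singular value).** *Let $A$ have independent columns $a_j$, where $a_j$ is a centered Gaussian vector whose covariance has range $E_j$. Let $m\ge0$ be an integer, and let $\delta\to0$.*

*(i) If $\rho(S)\ge|S|+m$ for all nonempty $S$, then $\mathbb P(\min_{|\theta|=1}|A\theta|\le\delta)\le\delta^{m+1-o(1)}$.*

*(ii) If $N-|S|\ge D-\rho(S)+m$ whenever $\rho(S)<D$, then $\mathbb P(\min_{z\in E,|z|=1}|A^\top z|\le\delta)\le\delta^{m+1-o(1)}$.*

**Proof.** The probability that $\|A\|>\log(1/\delta)$ is smaller than any power of $\delta$, so we may discard that event. Put $\delta'=C\delta\log(1/\delta)$ with $C$ large.

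(i) Fix an index $l$, and apply Rado's theorem with $E_l$ listed $m+1$ times. This gives a linearly independent family with one vector from each $E_j$, $j\ne l$, and $m+1$ vectors from $E_l$.

For small $c$, the covariance of each $a_j$ dominates $c^2\sum ee^\top$, where the sum is over the vectors chosen from $E_j$. So in law $a_j=c\sum g_ee+\tilde a_j$, with standard Gaussians $g_e$ and an independent remainder $\tilde a_j$. Conditioning on the remainders, we obtain for every $\theta$ with $\theta_l=1$
$$\mathbb P(|A\theta|\le\delta')\le C\delta'^{\,m+1}\prod_{j\ne l}\min(1,\delta'/|\theta_j|).$$
Integrate over the coordinates $j\neq l$. The set
$$\{\theta:\theta_l=1,\ \|\theta\|_\infty\le2,\ |A\theta|\le\delta'\}$$
then has expected $(N-1)$-dimensional volume at most $\delta^{m+N-o(1)}$.

Now suppose that a unit vector $\theta$ has $|A\theta|\le\delta$, and divide it by a coordinate $\theta_l$ of largest modulus. The set above, for this $l$, contains a cube of side $\delta$ around the resulting point. Its volume is thus at least $\delta^{N-1}$. Markov's inequality and a union bound over $l$ prove (i).

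(ii) Let $Z=\{z\in E:1/2\le|z|\le2\}$. If $c$ is small and $z\in Z$, the subspaces with $|P_{E_j}z|<c$ cannot span $E$, by compactness. The hypothesis then leaves more than $m$ other indices. Hence $Z$ is covered by the sets
$$Z_J=\{z\in Z:|P_{E_j}z|\ge c\text{ for all }j\in J\},\qquad|J|=m .$$

Fix $J$. Applied to the subspaces outside $J$, Rado's theorem gives a basis of $E$ made of unit vectors $e_j\in E_j$, $j\in B$, with $B\cap J=\emptyset$. The variables $\langle a_j,z\rangle$ are independent Gaussians with standard deviations at least $c|P_{E_j}z|$. So for $z\in Z_J$,
$$\mathbb P(|A^\top z|\le\delta')\le C\delta'^{\,m}\prod_{j\in B}\min(1,\delta'/|\langle e_j,z\rangle|).$$
The forms $\langle e_j,z\rangle$ are coordinates on $E$. Integrating and summing over $J$ shows that $\{z\in Z:|A^\top z|\le\delta'\}$ has expected volume at most $\delta^{m+D-o(1)}$.

If a unit vector $z$ has $|A^\top z|\le\delta$, this set contains the $\delta$-neighbourhood of the segment $[z,3z/2]$. That neighbourhood has volume at least $c\delta^{D-1}$, and Markov's inequality finishes the proof. ∎

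### A.2 Comparison with a free model

Let $L=L_0+\sum_\alpha g_\alpha L_\alpha$, where the coefficients are real symmetric $D\times D$ matrices and the $g_\alpha$ are independent standard Gaussians. Let $L_{\rm free}$ be obtained by replacing the $g_\alpha$ with a free semicircular family, and let $\mathsf E$ denote its matrix-valued expectation. Put $\sigma(L)^2=\|\sum_\alpha L_\alpha^2\|$, and let $v(L)^2$ be the norm of the covariance matrix of the entries of $L$.

We use three facts from [1, Theorem 2.1, Theorem 2.8 and Lemma 2.5].

- **(F1)** With probability at least $1-e^{-x^2}$, every eigenvalue of $L$ lies within $C\big(\sqrt{v(L)\sigma(L)}\log^{3/4}D+v(L)x\big)$ of the spectrum of $L_{\rm free}$.
- **(F2)** For every matrix $Z$ with $\operatorname{Im}Z\succ0$,
$$\|\mathbb E(Z-L)^{-1}-\mathsf E(Z-L_{\rm free})^{-1}\|\le v(L)^2\sigma(L)^2\|(\operatorname{Im}Z)^{-5}\|.$$
- **(F3)** $\|L_{\rm free}\|\le\|L_0\|+2\sigma(L)$.

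**Lemma 2 (Products of $L$ and its inverse).** *Suppose that $\|L_0\|\le1$, that $\sigma(L)\le1$, and that the $L_\alpha$ are Frobenius-orthogonal with $\|L_\alpha\|_F^2\le2/n$. Suppose also that $\|L_{\rm free}^{-1}\|\le T$ with $T\ge1$, and that $n\ge CT^4\log^3(nD)$.*

*Let $\Phi(L)$ be a product of fixed real contractions and at most four factors $L$ or $L^{-1}$. Let $R\succeq0$ be a fixed real matrix of trace one. With probability at least $1-n^{-2}$,*
$$\big|\operatorname{Tr}R\big(\Phi(L)-\mathsf E\,\Phi(L_{\rm free})\big)\big|\le CT^8\sqrt{\log n/n}.$$

**Proof.** We have $v(L)^2\le2/n$. By (F1) and (F3), with probability at least $1-n^{-2}/2$ the spectrum of $L$ lies in $\{1/(2T)\le|x|\le4\}$. Call this event $\mathcal E$.

For $|\zeta|\le1$, define $\Phi_\zeta$ by the substitutions
$$L^{-1}\mapsto\big(L-\zeta/(4T)\big)^{-1},\qquad L\mapsto L(1+\zeta L/8)^{-1}.$$
Let $f(\zeta)=\operatorname{Tr}R\big(\Phi_\zeta(L)-\mathsf E\,\Phi_\zeta(L_{\rm free})\big)$. On $\mathcal E$, the function $f$ is holomorphic near the closed unit disc. We bound it on the circle and then deduce a bound on $f(0)$.

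Let $|\zeta|=1$ and $\chi=\operatorname{Im}\zeta/(4T)>0$. We have
$$L(1+\zeta L/8)^{-1}=8/\zeta+(8/\zeta)^2(-8/\zeta-L)^{-1}.$$
So $\Phi_\zeta(L)$ is a linear combination, with bounded coefficients, of products
$$B_0(z_1-L)^{-1}B_1\cdots(z_k-L)^{-1}B_k,\qquad k\le4,\quad\|B_i\|\le1,\quad\operatorname{Im}z_i\ge\chi .$$
Terms with $k=0$ cancel in $f$.

For $k\ge1$, let $Z$ be block bidiagonal, with diagonal blocks $z_iI$ and superdiagonal blocks $-(\chi/2)B_i$. Then $\operatorname{Im}Z\succeq(\chi/2)I$. Apart from $B_0$ and $B_k$, the product is $(2/\chi)^{k-1}$ times the top right block of $(Z-I_k\otimes L)^{-1}$. Since $v(I_k\otimes L)^2\le8/n$, (F2) shows that its mean is within $C\chi^{-8}/n$ of its free value.

The product is also $C\chi^{-5}n^{-1/2}$-Lipschitz in $(g_\alpha)$. Gaussian concentration [3] therefore gives the sub-Gaussian norm bound
$$\big\||\operatorname{Im}\zeta|^8f(\zeta)\big\|_{\psi_2}\le CT^8n^{-1/2}.$$
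The same bound holds for $\operatorname{Im}\zeta<0$ by conjugation.

On $\mathcal E$, the function $\log|f|$ is subharmonic. The mean of $\log|\operatorname{Im}\zeta|$ over the circle is $-\log2$. Together with Jensen's inequality, this gives
$$|f(0)|\le\frac{2^8}{2\pi}\int_0^{2\pi}|\sin\phi|^8\,|f(e^{i\phi})|\,d\phi .$$
The right side has $\psi_2$ norm at most $CT^8n^{-1/2}$, which proves the lemma. ∎

## B Proof of Theorem 1

Write $P_F^\perp=I-P_F$. Split the columns of $A$ into $F$ and $F^c$, and split its target space into $H_F$ and $H_F^\perp$:
$$A=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix}.$$
One of the diagonal blocks may be absent.

### B.1 Finite moments

The density of $X$ is at most a constant times that of a matrix with independent $\mathcal N(0,\|\Sigma\|)$ entries. So for (a) we may assume that $X$ has such entries.

Let $S\subseteq F^c$ be nonempty. The smallest flat containing $F\cup S$ differs from $F$, so $e(F\cup S)\le e(F)-m$. Equivalently,
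$$\rho(F\cup S)-\rho(F)\ge|S|+m .$$
This is the hypothesis of Lemma 1(i) for $A_2$.

Similarly, if $S\subset F$ and $\rho(S)<\rho(F)$, then $e(S)\le e(F)-m$. This is the hypothesis of Lemma 1(ii) for $A_1$.

Thus $A_2$ is injective and $A_1$ is surjective almost surely, and $\|A_1^\dagger\|$ and $\|A_2^\dagger\|$ have all moments of order less than $m+1$. The minimum-norm solution is
$$\hat\theta_{F^c}=A_2^\dagger P_F^\perp Uy,\qquad\hat\theta_F=A_1^\dagger\big(P_FUy-A_{12}\hat\theta_{F^c}\big). \tag{4}$$
Hence
$$|\hat\theta|\le C(1+\|A_1^\dagger\|)(1+\|A_2^\dagger\|)(1+\|X\|)\,|y| .$$
The matrices $A_1$ and $A_2$ are independent, and the last two factors have all moments. Hölder's inequality proves (a).

### B.2 A non-vanishing lemma

For the converse we must show that the labels excite the nearly singular directions of $A$. For $T\subseteq F^c$, let $A_T$ consist of the columns in $T$, and define the residual map
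$$R_T=U-A_T(P_F^\perp A_T)^\dagger U .$$

**Lemma 3.** *Suppose that $e(F\cup S)<e(F)$ for every nonempty $S\subseteq T$. If a fixed vector $z$ satisfies $z^\top R_T=0$ for almost every $X$, then $z^\top U=0$.*

**Proof.** We induct on $|T|$, starting from $R_\emptyset=U$. Let $l\in T$ and $T'=T\setminus\{l\}$. Let $Q$ project onto the orthogonal complement of $H_F+\operatorname{range}A_{T'}$. Adding one regressor gives
$$R_T=R_{T'}-\frac{\big(a_l-A_{T'}(P_F^\perp A_{T'})^\dagger a_l\big)\,(Qa_l)^\top U}{|Qa_l|^2}.$$

By hypothesis, Lemma 1(i) applies with $m=0$ to the subspaces $P_F^\perp H_{\{j\}}$, $j\in T$, with the one indexed by $l$ listed twice. So for almost every choice of the other columns, the linear map $X_{:l}\mapsto Qa_l$ has rank at least two.

Fix such a choice. Each entry of $z^\top R_{T'}$ is then a constant. As $z^\top R_T=0$, this constant times $|Qa_l|^2$ is a product of two real linear forms in $X_{:l}$. A semidefinite quadratic form of rank at least two is not such a product, so the constant is zero. Thus $z^\top R_{T'}=0$ almost everywhere. ∎

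### B.3 The infinite moment

Write $\hat\theta=\Theta y$. Since the noise is symmetric and Gaussian, $\mathbb E_\varepsilon\mathrm{MSE}^{(m+1)/2}\ge c\|\Theta\|^{m+1}$. It suffices to prove that $\mathbb E\|\Theta\|^{m+1}=\infty$.

Let $S$ be a runner-up with $q(S)\ne q(F)$. We first check that $S$ is comparable with $F$. If $S\not\supseteq F$, then $e(S\cap F)<e(F)$, and supermodularity gives $e(S\cup F)>e(S)$. The smallest flat containing $S\cup F$ must then be $F$, so $S\subset F$.

**Case 1: $S\supsetneq F$.** If $m=0$, replace $S$ by the largest maximizer of $e$. This is still a runner-up, and still $q(S)>q(F)$. Whether or not $m=0$, the set $T=[p]\setminus S$ now satisfies the hypothesis of Lemma 3.

Suppose that the rows $\Theta_j$, $j\in S\setminus F$, all vanish almost everywhere. The least squares fit by $A_2$ then uses only the columns in $T$. Its normal equations give
$$(P_F^\perp a_j)^\top R_T=0\qquad(j\in S\setminus F).$$
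Since $R_T$ does not depend on $X_{:j}$, we get $z^\top R_T=0$ for all $z\in H_S\cap H_F^\perp$. Lemma 3 gives $q(S)=q(F)$, a contradiction.

So some $j\in S\setminus F$ has $\Theta_j\ne0$ with positive probability. Let $Q$ project onto the orthogonal complement of $H_F+\operatorname{span}\{a_l:l\in F^c,\ l\ne j\}$. By (4),
$$\Theta_j=(Qa_j)^\top U/|Qa_j|^2 .$$
The columns of $A_2$ are linearly independent, so the map $X_{:j}\mapsto Qa_j$ has rank at most
$$\rho(S)-\rho(F)-(|S\setminus F|-1)=m+1 .$$

Condition on the other columns. The vector $Qa_j$ has a continuous positive density on a space of dimension at most $m+1$. With positive probability, $\Theta_j$ is a nonzero function of this vector, homogeneous of degree $-1$. Its moment of order $m+1$ therefore diverges at the origin.

**Case 2: $S\subsetneq F$.** Here $m\ge1$, because $F$ is the smallest maximizer. So Lemma 3 applies to $T=F^c$. Let $E=H_F\cap H_S^\perp$. Since $q(S)\neq q(F)$, we have $P_EU\ne0$, and hence $P_ER_{F^c}\ne0$ with positive probability.

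Condition on such a value of the columns in $F^c$. Choose a unit vector $y_0$ with $w=P_ER_{F^c}y_0\ne0$. By (4), the vector $\theta=\Theta y_0$ satisfies
$$\sum_{j\in F\setminus S}\theta_jP_Ea_j=w .$$
There are $\dim E+m$ vectors $P_Ea_j$ in this sum, and they span $E$ almost surely. Choose a basis among them, and omit a member on which $w$ has a nonzero coefficient. This shows that for some fixed set $B$ of $\dim E-1$ indices,
$$w\notin\operatorname{span}\{P_Ea_j:j\in B\}$$
with positive probability.

Condition also on such columns in $B$. Take $z\in E$ orthogonal to that span, with $\langle z,w\rangle=1$. By Cauchy–Schwarz,
$$\|\Theta\|\ge|\theta|\ge\Big(\sum_{j\in F\setminus(S\cup B)}\langle z,a_j\rangle^2\Big)^{-1/2}.$$
The sum has $m+1$ terms, each the square of a linear form in the remaining columns. As in Case 1, the moment of order $m+1$ diverges. ∎

## C Proof of Theorem 2

We first add a ridge $\lambda>0$ and study $\hat\theta_\lambda=(K\odot X^\top X+\lambda I)^{-1}X^\top y$. Let $\kappa>0$ be the unique solution of
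$$\frac\lambda\kappa+\frac1\gamma\sum_a\frac{\mu_a}{\mu_a+\kappa}=1 .$$
Put $h_a=\mu_a/(\mu_a+\kappa)$, and define $s$ and $\tau$ from these values as in Definition 2. Let $\eta=1-1/\tau$ and $G=K(K+\kappa I)^{-1}$. A matrix that commutes with a transitive permutation group has constant diagonal. Hence
$$nG_{jj}=1-\lambda/\kappa,\qquad n(G^2)_{jj}=\eta. \tag{5}$$

**Step 1: linearization.** Let $w_j$ be the $j$th column of $G^{1/2}$, and let $W$ have columns $w_j\otimes X_{:j}$. Put $u=\mathbf 1/\sqrt{\mu_0}$, so that $|u|\le1$, and $\tilde u=u/\sqrt{\mu_0+\kappa}$. On $\mathbb R^{pn}\oplus\mathbb R^p$ define
$$L=\begin{pmatrix}(I-G)\otimes I_n&W\\W^\top&-(\lambda/\kappa)I_p\end{pmatrix},\qquad J=\begin{pmatrix}uu^\top\otimes I_n&0\\0&0\end{pmatrix}.$$
Let $\Pi$ project onto the second block. We regard $\tilde u\otimes y$ as a vector in the first block and $\theta^*$ as a vector in the second.

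We have
$$G^{1/2}(I-G)^{-1}G^{1/2}=K/\kappa,\qquad G^{1/2}(I-G)^{-1}\tilde u=\mathbf 1/\kappa,\qquad u^\top w_j=(\mu_0+\kappa)^{-1/2}.$$
The first two identities, after eliminating the first block, give $\hat\theta_\lambda=\Pi L^{-1}(\tilde u\otimes y)$. The third gives $\tilde u\otimes X\theta^*=JL\theta^*$. Therefore
$$\mathrm{Bias}=|\Pi L^{-1}JL\theta^*-\theta^*|^2,\qquad\mathrm{Var}=\sigma^2\sum_{i=1}^n|\Pi L^{-1}(\tilde u\otimes e_i)|^2, \tag{6}$$
where the $e_i$ are the standard basis vectors of $\mathbb R^n$.

**Step 2: the free model is invertible.** Write $L=L_0+\sum_{ij}X_{ij}L_{ij}$. The matrices $L_{ij}$ are Frobenius-orthogonal, and $\|L_{ij}\|_F^2=2G_{jj}\le2/n$. The map $\mathcal S(B)=\sum_{ij}L_{ij}BL_{ij}$ acts by
$$\mathcal S\begin{pmatrix}B_1\otimes I&0\\0&B_2\end{pmatrix}=\begin{pmatrix}\sum_j(B_2)_{jj}w_jw_j^\top\otimes I&0\\0&\operatorname{diag}(n\,w_j^\top B_1w_j)\end{pmatrix}.$$
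Let $\bar G$ be $G\otimes I$ on the first block and zero on the second. By (5),
$$\mathcal S(\Pi)=\bar G,\qquad\mathcal S(\bar G)=\eta\Pi,\qquad\mathcal S(I-\Pi)=(1-\lambda/\kappa)\Pi,\qquad\mathcal S(J)=s\Pi. \tag{7}$$
It follows that $\sigma(L)\le1$ and that $\|\mathcal S^k(I)\|\le\eta^{\lfloor(k-1)/2\rfloor}$ for $k\ge1$. With $M=I-2\Pi$, it also follows that $L_0=M+\mathcal S(M)$.

Realize the semicircular family as $\ell_{ij}+\ell_{ij}^*$, where the $\ell_{ij}$ are creation operators on the full Fock space. Then $\mathsf E$ is the vacuum expectation. Put $\ell=\sum_{ij}L_{ij}\otimes\ell_{ij}$, so that $\ell^*B\ell=\mathcal S(B)$ for every matrix $B$. We obtain the factorization
$$L_{\rm free}=L_0+\ell+\ell^*=(1+\ell^*M)\,M\,(1+M\ell). \tag{8}$$
Since $M^2=I$ and $M$ commutes with block diagonal matrices, $((M\ell)^k)^*(M\ell)^k=\mathcal S^k(I)$. Consequently
$$\|(1+M\ell)^{-1}\|\le\sum_{k\ge0}\|\mathcal S^k(I)\|^{1/2}\le1+\frac2{1-\sqrt\eta}\le5\tau,$$
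and $\|L_{\rm free}^{-1}\|\le25\tau^2$.

**Step 3: the free values of (6).** We identify ordinary vectors with their tensor products with the vacuum. Let $\xi$ lie in the first block and have a single Fock degree. Each application of $M\ell$ switches blocks and raises the degree by one. By orthogonality of different degrees and (7),
$$|\Pi(1+M\ell)^{-1}\xi|^2=\sum_{k\text{ odd}}\langle\xi,\mathcal S^k(I)\xi\rangle=\tau\langle\xi,\bar G\xi\rangle. \tag{9}$$

The operator $\ell^*$ annihilates the vacuum. So by (8) and (9), the free variance is
$$\sigma^2n\tau h_0|\tilde u|^2=\sigma^2\tau s^2\gamma=\mathsf V .$$

For the bias, we have $JL_{\rm free}\theta^*=J\ell\theta^*$ and $\ell^*MJ\ell\theta^*=\mathcal S(J)\theta^*=s\theta^*$. Thus $M(1+\ell^*M)^{-1}J\ell\theta^*=J\ell\theta^*+s\theta^*$, and
$$L_{\rm free}^{-1}JL_{\rm free}\theta^*=s\theta^*+(1+M\ell)^{-1}(J-s)\ell\theta^* .$$
The last term has no vacuum component. By (9), the free bias equals
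$$(1-s)^2|\theta^*|^2+\tau\big\langle\theta^*,\mathcal S\big((J-s)\bar G(J-s)\big)\theta^*\big\rangle .$$
By transitivity, the matrix in the last term is $\Pi$ times the scalar
$$\gamma^{-1}\operatorname{Tr}\big[G(uu^\top-s)G(uu^\top-s)\big]=s^2(\gamma-2h_0+\eta).$$
Here we used $Gu=h_0u$ and $h_0|u|^2=s\gamma$. Since $\tau\eta=\tau-1$, the free bias is $\mathsf B$.

**Step 4: conclusion.** Apply Lemma 2 with $T=25\tau^2$ to the three products
$$LJL^{-1}\Pi L^{-1}JL,\qquad L^{-1}JL,\qquad L^{-1}\Pi L^{-1}.$$
In (6), the first two are tested against $\theta^*\theta^{*\top}$. The third is tested against $\sigma^2\tilde u\tilde u^\top\otimes I_n$, whose trace is at most $\sigma^2s$. This proves the theorem for $\hat\theta_\lambda$, with constants that do not depend on $\lambda$.

As $\lambda\downarrow0$, we have $\hat\theta_\lambda\to\hat\theta$, and $\kappa,h_a,s,\tau$ converge to the values in Definition 2. Along a sequence $\lambda\downarrow0$, the bounds hold infinitely often with probability at least $1-1/n$. On that event they pass to the limit. ∎

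## D Proof of Theorem 3

### D.1 Bounds valid for every shape

We show that for small $t$,
$$c\,t^{-1/2}\le\Gamma(t)\le C\,t^{-d/(d+1)}. \tag{10}$$

For a coordinate direction $e_i$, put
$$V_i(h)=\mathbb E\int|b(x+he_i)-b(x)|^2\,dx=4\sum_\omega c_\omega\sin^2(\pi h\omega_i).$$
Because $b$ takes only two values, $V_i(h)$ is a constant multiple of the expected $L^1$ distance between $b$ and its translate. In particular $V_i$ is subadditive. The perimeter bound says that $b$ has bounded total variation, which gives $V_i(h)\le C|h|$ and $c_\omega\le C|\omega|^{-2}$ [16].

*Lower bound.* Since $\psi>0$, we have $V_i(h_*)>0$ for some $i$ and some $h_*>0$. With $j=\lfloor h_*/h\rfloor$, subadditivity and continuity give $jV_i(h)\ge V_i(jh)\to V_i(h_*)$ as $h\downarrow0$. So $V_i(h)\ge ch$ for small $h>0$, and
$$\Gamma(t)\ge\sum_{\omega\ne0}\frac{c_\omega|\omega|^2}{C+t|\omega|^2}\ge\frac ct\sum_\omega c_\omega\min(1,t|\omega|^2)\ge\frac ct\,V_i(\sqrt t)\ge c\,t^{-1/2}.$$

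*Upper bound.* If $|\omega_i|>R$, the average of $4\sin^2(\pi h\omega_i)$ over $h\in[0,1/R]$ is at least $1$. Hence $\sum_{\|\omega\|_\infty>R}c_\omega\le C/R$, and
$$\Gamma(t)\le(2R+1)^d+\frac C{Rt}.$$
Taking $R=t^{-1/(d+1)}$ completes the proof of (10).

In particular, $\Gamma$ decreases strictly from $\infty$ to $0$, so (2) defines $t=t(\gamma)$. By (2), $\tau(\gamma)=d\log(1/t)/d\log\gamma$. The integral in (a) is therefore $\log\big(t(1)/t(\gamma)\big)$, and (a) follows from (10).

### D.2 The limit of the risk

Because the translation is uniform, $K_{xx'}=\sum_\omega c_\omega e^{2\pi i\omega\cdot(x-x')}$. So $K$ is homogeneous, with eigenvalues
$$\mu_a=p\sum_{\omega\equiv a\ (\mathrm{mod}\ N)}c_\omega .$$
Choose the representatives $a$ in a centered cube. Then $(\mu_a/p)\to(c_\omega)$ in $\ell^1$.

Infinitely many $c_\omega$ are positive by (10), so eventually $nr>p$. The sums $\sum_a\big(\mu_a/(\mu_a+pt)\big)^j$, for $j=1,2$, converge locally uniformly in $t>0$. Hence $\kappa/p\to t(\gamma)$, and
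$$\frac1\tau\to1-\frac1\gamma\sum_\omega\Big(\frac{c_\omega}{c_\omega+t}\Big)^2=-\frac{t\,\Gamma'(t)}{\Gamma(t)}>0 .$$
Also $\mu_0/p\to c_0=1$. Theorem 2 gives the stated convergence.

### D.3 Counting the large Fourier coefficients

Let $\Lambda(t)=\#\{\omega:c_\omega>t\}$. We use two observations.

**(A) The growth of $\Lambda$ determines the limit of $\tau$.** Suppose that $\Lambda(t)\sim c\,t^{-1/\alpha}\log^j(1/t)$ as $t\to0$, with $\alpha>1$ and $j\ge0$. We claim that $\tau(\gamma)\to\alpha$. Indeed,
$$\Gamma(t)=\int_0^\infty\frac{\Lambda(tx)}{(1+x)^2}\,dx,\qquad-t\,\Gamma'(t)=\int_0^\infty\Lambda(tx)\Big(\frac x{(1+x)^2}\Big)'dx .$$
The ratio $\Lambda(tx)/\Lambda(t)$ tends to $x^{-1/\alpha}$ and is dominated by $Cx^{-1/\alpha}(1+|\log x|)^j$. After division by $\Lambda(t)$, both integrals therefore converge. Integration by parts shows that the second limit is $1/\alpha$ times the first.

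**(B) A limit distribution determines the growth of $\Lambda$.** Suppose that $c_\omega=Y(\omega)|\omega|^{-\alpha d}$ for $\omega\neq0$, with $Y$ bounded. Suppose also that the empirical distribution of $Y$ on $\{0<|\omega|\le R\}$ converges to a law $\nu$. By taking differences, the same holds on every annulus $\{aR<|\omega|\le a'R\}$. With $R=t^{-1/(\alpha d)}$, the condition $c_\omega>t$ reads $Y(\omega)>(|\omega|/R)^{\alpha d}$. A Riemann sum over annuli gives
$$t^{1/\alpha}\Lambda(t)\to\operatorname{vol}\{|x|\le1\}\int x^{1/\alpha}\,\nu(dx).$$

**Dimension one.** Let $b'$ be the distributional derivative of $b$, a measure of bounded total variation. The sequence $Y(\omega)=\omega^2c_\omega$ is, up to a constant, the Fourier transform of the expected autocorrelation of $b'$. This is a finite signed measure.

By Wiener's lemma [13], the coefficients of its continuous part tend to zero in quadratic mean. Its atomic part contributes an absolutely convergent trigonometric series in $\omega$. Every power of such a series has a mean, so the series has a limit distribution.

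Thus (B) applies with $\alpha=2$. The limit in (B) is positive, since otherwise $\Gamma(t)=o(t^{-1/2})$, contrary to (10). By (A), $\tau(\gamma)\to2$.

**Boxes.** For $\omega\neq0$, the coefficient $c_\omega$ is a constant times a product of $d$ one-dimensional power spectra. By the previous case, each factor $(y_l)_{l\in\mathbb Z}$ has counting function asymptotic to $c't^{-1/2}$ for some $c'>0$.

Suppose that a product of some of the factors has counting function $\Lambda_1(t)\sim c\,t^{-1/2}\log^j(1/t)$. Including one more factor gives the counting function $\sum_l\Lambda_1(t/y_l)$. Fix a large $R$. The terms with $y_l<Rt$ contribute $O_R(t^{-1/2})$, because $\Lambda_1$ vanishes at large arguments. The other terms contribute
$$c\,t^{-1/2}\sum_{y_l\ge Rt}\sqrt{y_l}\,\log^j(y_l/t),$$
up to a factor that tends to $1$ as $R\to\infty$.

Partial summation gives $\sum_{y_l\ge x}\sqrt{y_l}\sim(c'/2)\log(1/x)$. A second partial summation shows that the displayed sum over $l$ is asymptotic to $c'\log^{j+1}(1/t)/(2j+2)$. By induction,
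$$\Lambda(t)\sim c\,t^{-1/2}\log^{d-1}(1/t),$$
and (A) gives $\tau(\gamma)\to2$. This proves (b).

**Balls.** The case $d=1$ is covered above, so let $d\ge2$. For a ball of radius $r_0$, the asymptotics of the Bessel function $J_{d/2}$ give
$$c_\omega=|\omega|^{-d-1}\Big(c\cos^2\big(2\pi r_0|\omega|-\tfrac{(d+1)\pi}4\big)+O(1/|\omega|)\Big).$$
By (A) and (B) with $\alpha=1+1/d$, it remains to show that $r_0|\omega|$ is equidistributed modulo $1$ over large balls.

Fix integers $l\ne0$ and $k\ge1$. Shifting $\omega$ by $je_1$, for $0\le j<k$, changes the average of $e^{2\pi ilr_0|\omega|}$ over $\{|\omega|\le R\}$ by $o(1)$. Moreover,
$$|\omega+je_1|=|\omega|+j\omega_1/|\omega|+O_k(1/|\omega|).$$
So as $R\to\infty$, the modulus of that average has upper limit at most
$$\int_{S^{d-1}}\Big|\frac1k\sum_{j<k}e^{2\pi ilr_0j\xi_1}\Big|\,d\xi ,$$
where $d\xi$ is the uniform probability measure on the sphere. This tends to zero as $k\to\infty$, because $\xi_1$ has no atoms when $d\ge2$. Weyl's criterion completes the proof of (c). ∎

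## E Proofs of Corollaries

**Corollary 1.** The mask entries are equal within a patch and linearly independent across patches. So the flats are the unions of patches, and each patch $B$ contributes $|B|-n$ to the excess. Hence $m=\min_B\big||B|-n\big|$.

A union of $j$ patches has $q=nj/(j+\psi)$, which is strictly increasing in $j$. Every runner-up is comparable with $F$, so the condition of Theorem 1(b) holds. ∎

**Corollary 2.** (a) We have $K\theta=0$ if and only if $\theta$ sums to zero on every window of length $p-k$. Comparing consecutive windows shows that this holds exactly when $\theta$ has period $g=\gcd(p,k)$ and sum zero.

Each residue class modulo $g$ has at least two elements. So the kernel vectors supported in $S$ form a space of dimension at most $\max(|S|/2-1,0)$. For nonempty $S$ this gives $|S|\le2\operatorname{rank}K_{SS}-1$. Hence $e(S)\le1-n$ when $n\ge2$. For $n\ge3$ we therefore have $F=\emptyset$ and $m\ge2$, and Theorem 1(a) applies.

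(b) The Gram matrix of the $p/k$ distinct mask entries is $a\mathbf 1\mathbf 1^\top+a'I$, with $a\ge0$ and $a'>0$. So the flats are the unions of blocks, and $m=|n-k|$. A union of $j$ blocks has $q=nj/(aj+a')$, which is strictly increasing in $j$. Both parts of Theorem 1 apply. ∎

**Corollary 3.** Here $\rho(S)=\sum_ir_i(S)$, where $r_i(S)$ is the rank of the columns $S$ of the $k\times p$ mask matrix of sample $i$. This rank is $k$ as soon as each of the $k$ patterns with a single nonzero entry occurs among those columns. So $\mathbb P(r_i(S)<k)\le ke^{-c|S|}$, independently over $i$.

There are constants $c_1,C_1>0$ such that the following hold with probability tending to one.

1. $\rho(\{j\})\ge c_1n$ for every $j$. This follows from Chernoff's bound.
2. $\rho(S)\ge nk-C_1$ whenever $|S|\ge c_1n/2$. Indeed, the probability that $l$ samples are rank deficient on some such $S$ is at most $2^pn^l(ke^{-cc_1n/2})^l$, which tends to zero for a large constant $l$.
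3. $\rho(S)=nk$ whenever $|S|\ge p-C_1-2$. There are only polynomially many such sets, so a union bound suffices.

Let $S$ be a flat other than $\emptyset$ and $[p]$. If $|S|<c_1n/2$, then item 1 gives $e(S)\le-2=e(\emptyset)-2$ for large $n$. Otherwise, item 3 forces $|S|<p-C_1-2$, and item 2 gives $e(S)\le e([p])-2$.

So $m\le1$ if and only if $|e([p])-e(\emptyset)|=|p-nk|\le1$. In that case $F$ and the runner-up are $\emptyset$ and $[p]$ in some order, and $q([p])>0=q(\emptyset)$. Theorem 1 completes the proof. ∎
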